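# What Minmax Pairs Determine of a Convex Set

Claude

*Autonomous unpublished manuscript*

Greco showed that boundedness and closedness of a convex subset $X$ of a Hilbert space can be read off from the list of vectors $v$ and convex *partners* $Y$ for which $(X-v,Y)$ satisfies the bilinear minmax equality. We find exactly how far such characterizations can go. If the barrier cone of $X$ has empty interior, the list determines $X$ itself. Two closed convex sets whose barrier cones have interior points have the same list iff the same half-lines eventually lie in both. In particular, neither polyhedral sets nor cones can be characterized in this way. These facts follow from a criterion, valid for arbitrary convex sets, for one list to be contained in another. We also classify convex sets by their bounded partners and closed convex sets by their closed partners. The last section dispenses with translations, for closed sets whose barrier cone has empty interior.

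## 1. Two criteria for minmax equivalence

Throughout, $E\neq\{0\}$ is a real Hilbert space, and $X,X',Y$ denote nonempty convex subsets of $E$. As in [5], put $\mathbb R_{++}:=(0,\infty)$ and

$$\delta_X^-(y):=\inf_{x\in X}\langle x,y\rangle,\qquad \delta_Y^+(x):=\sup_{y\in Y}\langle x,y\rangle,$$

$$\operatorname{bar}^-X:=\{\delta_X^->-\infty\},\qquad \operatorname{bar}^+Y:=\{\delta_Y^+<+\infty\},\qquad Y^-:=\{\delta_Y^+\le0\}.$$

One always has $\inf_X\delta_Y^+\ge\sup_Y\delta_X^-$. When equality holds, $(X,Y)$ is a **minmax pair**. We write $X^\infty$ for the asymptotic cone of the closure $\overline X$, so that

$$X^\infty=\{d\in E:\langle d,y\rangle\ge0\text{ for every }y\in\operatorname{bar}^-X\}.$$

Call $X$ **well-positioned** if $\operatorname{bar}^-X$ has nonempty interior. For closed sets this is equivalent to the notion of Adly, Ernst and Théra [1]. In finite dimension it means that $\overline X$ contains no line.

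Write $X\preceq X'$ if, for every $v\in E$ and every $Y$,

$$(X-v,Y)\text{ is minmax}\ \Longrightarrow\ (X'-v,Y)\text{ is minmax}.$$

The sets $X,X'$ are **minmax equivalent** if $X\preceq X'\preceq X$. A property can be characterized by minmax pairs precisely when it is shared by equivalent sets. For instance, Theorem 4.3 of [5] says that the sets equivalent to $\{0\}$ are the bounded closed ones.

A half-line $x+\mathbb R_+d$, with $d\ne0$, **ends in** $X$ if $x+td\in X$ for all large $t$.

**Theorem 1.1 (An equivalence criterion for closed convex sets).** *Two distinct closed convex sets are minmax equivalent iff both are well-positioned and the same half-lines end in them.*

**Theorem 1.2 (A comparison criterion for arbitrary convex sets).** *If $X'$ is not well-positioned, then $X\preceq X'$ iff $X\subset X'\subset\overline X$. If $X'$ is well-positioned, then $X\preceq X'$ iff the following two properties hold:*

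(A) *every nonzero $d\in(X')^\infty$ belongs to $X^\infty$ and satisfies $X+\mathbb Rd\subset X'+\mathbb Rd\subset\overline{X+\mathbb Rd}$;*

(B) *every $z\in\overline{X'}\setminus X'$ belongs to $\overline X$, and every segment $[z,x]$ with $x\in X$ meets $X'$.*

**Corollary 1.3 (Sets determined by minmax pairs).** *A convex set that is not well-positioned is minmax equivalent to no other convex set. A well-positioned closed convex set is minmax equivalent to infinitely many closed convex sets.*

**Corollary 1.4 (Finite dimension).** *Two closed convex subsets of a finite-dimensional space are minmax equivalent iff the same half-lines end in them.*

Thus a property of closed convex sets can be characterized by minmax pairs iff, on well-positioned sets, it depends only on the half-lines ending in the set. Examples A and B show that polyhedrality and being a cone, which are hypotheses in [5, Props. 3.4 and 3.7], fail this test even among unbounded sets. Example C shows that Corollary 1.4 does not extend to infinite dimension. Example D shows that closedness is needed in the second part of Corollary 1.3.

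**(Ex A)** In $\mathbb R^2$ consider
$$S:=\{(a,b):|a|\le1,\ b\ge0\},\qquad S':=\{(a,b):|a|\le1,\ b\ge a^2\},$$
$$T:=\{(a,b):|a|<1,\ b\ge(1-a^2)^{-1}\}.$$
The polyhedral set $S$ is equivalent to the non-polyhedral set $S'$. On the other hand, $T\preceq S$ but $S\not\preceq T$. □

**(Ex B)** The cone $\mathbb R_+^2$ is equivalent to $\{(a,b)\in\mathbb R^2_+:a+b\ge1\}$. Equivalent sets may also be at infinite Hausdorff distance, as $\{b\ge a^2\}$ and $\{b\ge a^4\}$ are. □

**(Ex C)** Let $X$ be the positive cone of $\ell^2$, and let $X':=\{x\in X:\sum_n x_n/n\ge1\}$. The same half-lines end in $X$ and in $X'$. The sets are not equivalent, because $\operatorname{bar}^-X=X$ has empty interior. □

**(Ex D)** The open unit ball $U$ is well-positioned, yet it is equivalent to no other convex set. Indeed, if $X\preceq U$, then (B) gives $X\subset U$ and $\overline X=\overline U$. If also $U\preceq X$, then (B), applied to degenerate segments, shows that no point of $U$ lies in $\overline X\setminus X$. □

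The closest earlier results are those of [5, §4]. Pairs with a closed affine member are studied in [6]. For strict separation in place of the minmax equality, the sets that behave well with *every* closed convex partner were described by Gale and Klee [4] in finite dimension, and by Ernst, Théra and Zălinescu [3] in reflexive spaces. The question here is when two sets behave well with the *same* partners, and we know of no earlier answer to it.

We shall use four known facts, in the form given in [5]. Here $B_\varepsilon(Y)$ is the open $\varepsilon$-neighborhood of $Y$.

(G1) A pair is minmax if one of its members is bounded and closed (von Neumann, Kneser; [5, Prop. 3.3]).

(G2) If $X,Y$ are closed and $Y$ meets $\operatorname{int}\operatorname{bar}^-X$, then $(X,Y)$ is minmax (Fenchel duality; [5, Prop. 3.5]).

(G3) If $C$ is a closed convex cone, then $(X,C^-)$ is minmax iff $X\cap C\ne\emptyset$ or $\operatorname{dist}(X,C)>0$ ([5, Prop. 3.7]).

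(G4) If $X$ is closed and $\operatorname{dist}(Y,\operatorname{bar}^-X)=0$, then $\inf_X\delta_Y^+=\inf_{\varepsilon>0}\sup_{B_\varepsilon(Y)}\delta_X^-$ ([5, Lemma 2.1] applied to $(-Y,X)$, together with [5, Lemma 2.2]).

From now on, $K:=\operatorname{bar}^-X$ and $K':=\operatorname{bar}^-X'$. These convex cones do not change when the sets are translated or replaced by their closures.

## 2. Proof of Theorems 1.1 and 1.2

The first two lemmas show that, for a well-positioned closed set, every failure of the minmax equality comes from one asymptotic direction.

**Lemma 2.1.** *Let $X$ be closed. If $Y$ meets $\operatorname{int}K$, then $(X,Y)$ is minmax. Consequently, if $X$ is well-positioned and $(X,Y)$ is not minmax, then $X^\infty\cap Y^-\ne\{0\}$.*

**Proof.** Let $y_0\in Y\cap\operatorname{int}K$. By (G2), $(X,\overline Y)$ is minmax. So it suffices to prove $\delta_X^-(y)\le\sup_Y\delta_X^-$ for $y\in\overline Y\cap K$.

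The function $\delta_X^-$ is concave and upper semicontinuous, hence continuous on $\operatorname{int}K$. For $0<t\le1$, the point $(1-t)y+ty_0$ lies in $\overline Y\cap\operatorname{int}K$. Therefore
$$\sup_Y\delta_X^-\ge\delta_X^-((1-t)y+ty_0)\ge(1-t)\delta_X^-(y)+t\delta_X^-(y_0).$$
Now let $t\to0$.

For the second assertion, $Y$ misses the nonempty open convex set $\operatorname{int}K$. Hence some $d\neq0$ satisfies $\sup_Y\langle d,\cdot\rangle\le\inf_K\langle d,\cdot\rangle$. Since $K$ is a cone, this infimum is $0$. Thus $d\in X^\infty\cap Y^-$. □

**Lemma 2.2.** *If $d\in X^\infty\cap Y^-$, then*
$$\sup_Y\delta_X^-=\sup_Y\delta^-_{X+\mathbb Rd}\qquad\text{and}\qquad\inf_{\overline X}\delta_Y^+=\inf_{\overline X+\mathbb Rd}\delta_Y^+.$$

**Proof.** Let $y\in Y$. The values $\delta_X^-(y)$ and $\delta_{X+\mathbb Rd}^-(y)$ agree if $\langle d,y\rangle=0$, and both are $-\infty$ if $\langle d,y\rangle<0$.

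If $x\in\overline X+\mathbb Rd$, then $x+td\in\overline X$ for large $t>0$, and $\delta_Y^+(x+td)\le\delta_Y^+(x)$. This gives the second equality. □

Call $(y,u)$ an **exit pair** of $X$ if $y\in K\setminus\{0\}$ and $y+tu\notin K$ for every $t>0$. Then $y,u$ are linearly independent, and $sy+tu\notin K$ for all $s,t>0$.

**Lemma 2.3.** *If $y\in K\setminus\operatorname{int}K$, there is $u\in E$ such that $y+tu\notin K$ for every $t>0$.*

**Proof.** Suppose not. By convexity of $K$, the closed sets $m(\{\delta_X^-\ge-n\}-y)$, with $m,n\ge1$ integers, cover $E$. By Baire's theorem, $K$ has an interior point $y_0$. By assumption, $y+t(y-y_0)\in K$ for some $t>0$. Hence $y\in\operatorname{int}K$, a contradiction. □

The next proposition recovers numerical values of $\delta_X^-$ from knowing only which equalities hold.

**Proposition 2.4 (Comparison by bounded partners).** *The following are equivalent:*

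(1) *for every $v$ and every bounded $Y$, if $(X-v,Y)$ is minmax, then so is $(X'-v,Y)$;*

(2) *$\delta_X^-=\delta_{X'}^-$ on $E\setminus\operatorname{int}K'$.*

**Proof.** Let $Z$ be a nonempty convex set and let $Y$ be bounded. Applying (G1) to $(Z,\overline Y)$ gives
$$(Z,Y)\text{ is minmax}\iff\sup_Y\delta_Z^-=\sup_{\overline Y}\delta_Z^-.\tag{3}$$

"(2) $\Rightarrow$ (1)". Suppose $(X'-v,Y)$ is not minmax. By (3), neither is $(\overline{X'}-v,Y)$. By Lemma 2.1, $Y$ misses $\operatorname{int}K'$, and hence so does $\overline Y$. Thus $\delta_X^-=\delta_{X'}^-$ on $\overline Y$, and (3) shows that $(X-v,Y)$ is not minmax.

"(1) $\Rightarrow$ (2)". We first use segments, as in [5, Prop. 4.1]. By (3),
$$(Z,\{ty:0<t\le1\})\text{ is minmax}\iff y\in\operatorname{bar}^-Z.\tag{4}$$
Hence $K\subset K'$, and both support functions equal $-\infty$ outside $K'$. Both vanish at $0$.

Now let $y\in K'\setminus\operatorname{int}K'$ be nonzero. Choose an exit pair $(y,u)$ of $X'$ and set
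$$Y_r:=\{ry\}\cup\{sy+tu:1\le s\le2,\ 0<t\le1\}\qquad(r=1,2).$$
These sets are bounded and convex. Let $Z$ be $X$ or $X'$, and put $\gamma:=\delta_Z^-(y)-\langle v,y\rangle$. Since $\delta_Z^-(sy+tu)=-\infty$ for $s,t>0$,
$$\sup_{Y_r}\delta^-_{Z-v}=r\gamma,\qquad\sup_{\overline{Y_r}}\delta^-_{Z-v}=\max\{\gamma,2\gamma\}.$$
So $(Z-v,Y_1)$ fails to be minmax iff $\gamma>0$, and $(Z-v,Y_2)$ fails to be minmax iff $-\infty<\gamma<0$.

By (1), every failure for $X'$ is a failure for $X$. As $\langle v,y\rangle$ takes all real values, $Y_1$ yields $\delta_X^-(y)\ge\delta_{X'}^-(y)$, and $Y_2$ yields the reverse inequality. □

For $A\subset E$, let $N(A):=\overline A\setminus A$. For a closed convex cone $C$, fact (G3) reads
$$(X-v,C^-)\text{ is not minmax}\iff v\in N(X-C).\tag{5}$$
Consequently,
$$X\preceq X'\ \Longrightarrow\ N(X'-C)\subset N(X-C).\tag{6}$$

**Proof of Theorem 1.2.** *First case: $X'$ is not well-positioned.* If $X\preceq X'$, Proposition 2.4 gives $\delta_X^-=\delta_{X'}^-$ everywhere, so $\overline X=\overline{X'}$. Then (6), with $C=\{0\}$, gives $X\subset X'$.

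Conversely, if $X\subset X'\subset\overline X$, then for all $v$ and $Y$,
$$\inf_{X-v}\delta_Y^+\ge\inf_{X'-v}\delta_Y^+\ge\sup_Y\delta_{X'-v}^-=\sup_Y\delta_{X-v}^-.$$
Hence $X\preceq X'$.

*Second case: $X'$ is well-positioned. "Only if part".* Let $d\in(X')^\infty$ be nonzero. Proposition 2.4 gives $K\subset K'$, so $d\in X^\infty$. The hyperplane $d^\perp$ misses $\operatorname{int}K'$, so $\delta_X^-=\delta_{X'}^-$ on $d^\perp$. This means that $X+\mathbb Rd$ and $X'+\mathbb Rd$ have the same closure. Now (6), with $C=\mathbb Rd$, gives $X+\mathbb Rd\subset X'+\mathbb Rd$. Thus (A) holds.

Next, (6) with $C=\{0\}$ gives $N(X')\subset N(X)\subset\overline X$. Let $z\in N(X')$ and $x\in X$, and take $C:=\mathbb R_+(x-z)$. Then $z\in X-C$ and $z\in\overline{X'-C}$, so (6) forces $z\in X'-C$. In other words,
$$x':=z+t(x-z)\in X'\quad\text{for some }t\ge0.$$
If $t\le1$, then $x'\in[z,x]$. If $t>1$, then $x\in[z,x']\subset\overline{X'}$; since $N(X')$ is disjoint from $X$, we get $x\in X'$. In both cases $[z,x]$ meets $X'$, and (B) holds.

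*"If part".* Properties (A) and (B) are preserved by a common translation. So we assume that $(X',Y)$ is not minmax, and prove that $(X,Y)$ is not minmax. Put $\beta:=\inf_{X'}\delta_Y^+$.

Suppose first that $\delta_Y^+(z)<\beta$ for some $z\in\overline{X'}$. Then $z\in N(X')$. The convex set $\{\delta_Y^+<\beta\}$ contains $z$ and misses $X'$, so by (B) it misses $X$. As $z\in\overline X$,
$$\inf_X\delta_Y^+\ge\beta>\delta_Y^+(z)\ge\sup_Y\delta_X^-.$$

If there is no such $z$, then $(\overline{X'},Y)$ is not minmax. Lemma 2.1 provides a nonzero $d\in(X')^\infty\cap Y^-$. By (A) and Lemma 2.2,
$$\inf_X\delta_Y^+\ \ge\inf_{\overline{X'}+\mathbb Rd}\delta_Y^+=\inf_{\overline{X'}}\delta_Y^+>\sup_Y\delta_{X'}^-=\sup_Y\delta^-_{X'+\mathbb Rd}=\sup_Y\delta^-_{X+\mathbb Rd}=\sup_Y\delta_X^-.$$
In either situation, $(X,Y)$ is not minmax. □

**Proof of Theorem 1.1.** By the first part of Theorem 1.2, distinct equivalent closed sets are both well-positioned. For closed sets (B) is void. So two well-positioned closed sets are equivalent iff
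$$X^\infty=(X')^\infty\quad\text{and}\quad X+\mathbb Rd=X'+\mathbb Rd\ \text{ for every nonzero }d\in X^\infty.\tag{7}$$
A half-line $x+\mathbb R_+d$ ends in a closed convex set $X$ iff $d\in X^\infty$ and $x\in X+\mathbb Rd$. Hence (7) says that the same half-lines end in $X$ and in $X'$. □

**Proof of Corollary 1.3.** Suppose $X'$ is not well-positioned and $X$ is equivalent to it. By Theorem 1.2, $X\subset X'\subset\overline X$. Then $X$ is not well-positioned either, and by symmetry $X'\subset X$.

Now let $X$ be closed and well-positioned. If $X^\infty=\{0\}$, then $X$ is equivalent to every singleton. Otherwise, choose $y_0\in\operatorname{int}K$. Since $\langle d,y_0\rangle>0$ for every nonzero $d\in X^\infty$, the same half-lines end in $X$ and in
$$X_n:=\{x\in X:\langle x,y_0\rangle\ge n\}.$$
Each $X_n$ is nonempty and closed, and $\operatorname{bar}^-X_n\supset K$. So each is equivalent to $X$. The sets $X_n$ decrease and have empty intersection, hence infinitely many are distinct. □

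**Proof of Corollary 1.4.** In view of Theorem 1.1, it suffices to show that (7) forces $X=X'$ when $X$ is not well-positioned. In finite dimension, $K$ then lies in a hyperplane $d^\perp$. Thus $\pm d\in X^\infty=(X')^\infty$, and $X=X+\mathbb Rd=X'+\mathbb Rd=X'$. □

**Remark 2.5 (Simple partners carry all the information).** The "only if" parts used only bounded partners of dimension at most two, the space $E$, and polars of rays and lines. Hence $X\preceq X'$ holds as soon as its defining implication holds for these partners.

## 3. Two classes of partners

Say that $X,X'$ are **equivalent for bounded** (resp. **closed**) **partners** if, for every $v$ and every bounded (resp. closed) $Y$, the pair $(X-v,Y)$ is minmax exactly when $(X'-v,Y)$ is. Applying Proposition 2.4 in both directions settles the first class.

**Corollary 3.1 (Bounded partners).** *Two convex sets $X,X'$ are equivalent for bounded partners iff $K=K'$ and $\delta_X^-=\delta_{X'}^-$ on $K\setminus\operatorname{int}K$.* □

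The case $X'=\{0\}$ recovers the boundedness characterization [5, Prop. 4.1].

The sets $Y_r$ of Section 2 are not closed, and by (G1) their closures detect nothing. For closed partners we replace them by
$$H(y,u):=\{sy+tu:s,t>0,\ st\ge1\},$$
where $y,u$ are linearly independent. The upper barrier cone of this closed convex set is $\{x:\langle x,y\rangle\le0,\ \langle x,u\rangle\le0\}$. On that cone its support function is $-2\sqrt{\langle x,y\rangle\langle x,u\rangle}$, a standard source of counterexamples in convex duality (cf. [2], [7]).

**Lemma 3.2.** *For linearly independent $y,u$ and $\gamma\in\mathbb R$, the following are equivalent:*

(1) *$(X-v,H(y,u))$ fails to be minmax for every $v$ with $\langle v,y\rangle<\gamma$;*

(2) *$(y,u)$ is an exit pair of $X$ and $\delta_X^-(y)\ge\gamma$.*

**Proof.** Write $H:=H(y,u)$.

"(2) $\Rightarrow$ (1)". The set $H$ misses $K$, and $X-v$ misses $\operatorname{bar}^+H$. So $\sup_H\delta^-_{X-v}=-\infty$, while $\inf_{X-v}\delta_H^+=+\infty$.

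"(1) $\Rightarrow$ (2)". Suppose $\langle x,y\rangle<\gamma$ for some $x\in X$. Choose $v$ with $\langle x,y\rangle<\langle v,y\rangle<\gamma$ and $\langle x,u\rangle<\langle v,u\rangle$. Then $x-v$ is interior to $\operatorname{bar}^+H=\operatorname{bar}^-(-H)$. By Lemma 2.1, $(-H,X-v)$ is minmax. Hence so is $(X-v,H)$, contrary to (1). Thus $\delta_X^-(y)\ge\gamma$.

Suppose next that $y+tu\in K$ for some $t>0$. Fix $v$ with $\langle v,y\rangle<\gamma$, and put $p:=\delta^-_{X-v}$, so that $p(y)>0$. For large $s$, superlinearity of $p$ gives
$$p\Big(sy+\frac us\Big)\ge\Big(s-\frac1{st}\Big)p(y)+\frac1{st}\,p(y+tu).$$
The right side tends to $+\infty$ with $s$. So $\sup_Hp=+\infty$ and $(X-v,H)$ is minmax, again contrary to (1). □

For a closed convex set $X$, define
$$D(X):=\{d\in X^\infty\setminus\{0\}:X+\mathbb Rd\ne E\}.$$
The two parts of the next theorem together classify all closed convex sets.

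**Theorem 3.3 (Closed partners).**

(3) *A convex set $X\ne E$ that is not well-positioned is equivalent for closed partners to no other convex set.*

(4) *Let $X,X'$ be closed, each of them either well-positioned or equal to $E$. They are equivalent for closed partners iff $D(X)=D(X')$ and $X+\mathbb Rd=X'+\mathbb Rd$ for every $d\in D(X)$.*

**Proof.** If $X,X'$ are equivalent for closed partners, Lemma 3.2 and (5§2) give:

($*1$) $X$ and $X'$ have the same exit pairs $(y,u)$, and $\delta_X^-(y)=\delta_{X'}^-(y)$ for each of them;

($*2$) $N(X-C)=N(X'-C)$ for every closed convex cone $C$.

We also use the fact that a dense convex set other than $E$ has empty interior, and hence has dense complement.

*Proof of (3).* Let $X'$ be equivalent to $X$ for closed partners. If $X$ is dense, then $N(X')=E\setminus X$ is dense by ($*2$). So $\overline{X'}=E$ and $X'=X$.

Suppose $X$ is not dense, so that $K\ne\{0\}$. By Lemma 2.3 and ($*1$), every nonzero point of $K$ belongs to $K'\setminus\operatorname{int}K'$. In particular $K'\ne E$, so $0\notin\operatorname{int}K'$. Thus $K$ misses $\operatorname{int}K'$.

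Fix $y\in K\setminus\{0\}$. If $u\in\operatorname{int}K'$, then $y+tu\in\operatorname{int}K'$ for all $t>0$. This makes $(y,u)$ an exit pair of $X$ but not of $X'$, contrary to ($*1$). Therefore $\operatorname{int}K'=\emptyset$. Lemma 2.3 and ($*1$) now give $\delta_X^-=\delta_{X'}^-$, that is, $\overline X=\overline{X'}$. By ($*2$), $X=X'$.

*Proof of (4), "if part".* The conditions are symmetric and are preserved by a common translation. So suppose that $Y$ is closed and $(X,Y)$ is not minmax. The pair $(E,Y)$ is minmax, by (G3) applied to $(-Y,E)$. Hence $X\ne E$, and Lemma 2.1 provides a nonzero $d\in X^\infty\cap Y^-$.

By Lemma 2.2, $(X+\mathbb Rd,Y)$ is not minmax, so $X+\mathbb Rd\ne E$. Thus $d\in D(X)=D(X')$ and $X'+\mathbb Rd=X+\mathbb Rd$. By Lemma 2.2 again, $(X',Y)$ is not minmax.

*"Only if part".* Let $d\in D(X)$ and put $S:=X+\mathbb Rd=X-\mathbb R_+d$. By symmetry, it suffices to prove that $d\in(X')^\infty$ and $X'+\mathbb Rd=S$.

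*First case: $S$ is dense.* By ($*2$), $N(X'-\mathbb R_+d)=E\setminus S$, which is dense. So $X'-\mathbb R_+d$ is dense and equals $S$. A nonzero $y\in K'$ with $\langle d,y\rangle\le0$ would be bounded below on this dense set, which is impossible. Hence $d\in(X')^\infty$, and $X'+\mathbb Rd=X'-\mathbb R_+d=S$.

*Second case: $S$ is not dense.* Then there is a nonzero $y\in K\cap d^\perp$. Whenever $\langle d,u\rangle<0$, the pair $(y,u)$ is an exit pair of $X$, hence of $X'$. Since $K'$ is a convex cone containing $y$, this forces $u\notin K'$. Therefore $d\in(X')^\infty$.

A nonzero $w\in d^\perp$ now belongs to $K$ iff $(w,-d)$ is an exit pair of $X$, and likewise for $X'$. By ($*1$), $\delta_X^-=\delta_{X'}^-$ on $d^\perp$. So $S$ and $X'+\mathbb Rd$ have the same closure, and they coincide by ($*2$). □

**Remark 3.4 (The two classes are independent).** The sets $S$ and $T$ of Example A are equivalent for bounded partners, but not for closed ones. The planar sets $\{b\ge a^2\}$ and $\{0\}$ are equivalent for closed partners, but not for bounded ones. For closed convex sets, the two equivalences together imply minmax equivalence, by Corollary 3.1, Theorem 3.3 and (7§2).

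## 4. Minmax pairs without translations

Say that $X,X'$ have the **same untranslated partners** if, for every $Y$, the pair $(X,Y)$ is minmax exactly when $(X',Y)$ is. This always holds for $X'=\lambda X$ with $\lambda>0$, so Corollary 1.3 needs translations. For closed sets that are not well-positioned, we determine what is lost without them. The well-positioned case is not treated here.

**Theorem 4.1 (Untranslated partners).** *Let $X,X'$ be closed, with $X$ not well-positioned. They have the same untranslated partners iff the following two properties hold:*

(1) *$K=K'$; the functions $\delta_X^-,\delta_{X'}^-$ have the same sign (positive, zero or negative) at each point of $K$; and $\delta_{X'}^-/\delta_X^-$ is constant on every segment of $K$ on which $\delta_X^-$ has no zero;*

(2) *for every nonzero $d\in X^\infty$, the sets $\mathbb R_{++}X+\mathbb Rd$ and $\mathbb R_{++}X'+\mathbb Rd$ either both contain $0$ or are equal.*

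**Proof.** Write $p:=\delta_X^-$ and $q:=\delta_{X'}^-$.

We begin with partners $Y$ such that $\delta_Y^+(d)<0$ for some $d\in X^\infty$. For these, $\sup_Yp=-\infty$. Moving along $d$ shows that $\inf_X\delta_Y^+=-\infty$ if $X$ meets $\operatorname{bar}^+Y$. Otherwise this infimum is $+\infty$. Since $\operatorname{bar}^+Y$ is a convex cone containing $d$, we obtain
$$(X,Y)\text{ is minmax}\iff(\mathbb R_{++}X+\mathbb Rd)\cap\operatorname{bar}^+Y\ne\emptyset.\tag{$*1$}$$
The same holds for $X'$ when $d\in(X')^\infty$.

*"Only if part".* By (4§2), $K=K'$, so $X^\infty=(X')^\infty$. Let $y_0,y_1\in K$. Lemma 2.3 gives $u$ such that $\frac12(y_0+y_1)+tu\notin K$ for every $t>0$. Then $y+tu\notin K$ for all $y\in[y_0,y_1]$ and $t>0$; otherwise, averaging with $y_0+y_1-y\in K$ would give a contradiction.

Apply (3§2) to the bounded convex set
$$\{y_0\}\cup\{y+tu:y\in[y_0,y_1],\ 0<t\le1\}.$$
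It meets $K$ in $\{y_0\}$, and its closure meets $K$ in $[y_0,y_1]$. Thus, for all $y_0,y_1\in K$,
$$y_0\text{ maximizes }p\text{ on }[y_0,y_1]\iff y_0\text{ maximizes }q\text{ on }[y_0,y_1].\tag{$*2$}$$
The choices $y_1=2y_0$ and $y_1=y_0/2$ show that $p(y_0)$ and $q(y_0)$ have the same sign.

Being concave and upper semicontinuous, $p$ and $q$ are continuous on every segment of $K$. For $y,w\in K$, let
$$p'(y;w):=\lim_{t\downarrow0}\frac{p(y+tw)-p(y)}t\in(-\infty,+\infty],$$
and define $q'(y;w)$ likewise. Let $\mu>0$ and $\nu\ge0$. By homogeneity, the initial slope of $p$ along the segment from $y$ to $\mu w+\nu y$ is $(\nu-1)p(y)+\mu p'(y;w)$. The point $y$ maximizes $p$ on that segment iff this slope is nonpositive.

Since $(1-\nu)/\mu$ takes all real values, ($*2$) gives
$$p'(y;w)\le r\,p(y)\iff q'(y;w)\le r\,q(y)\qquad\text{for every }r\in\mathbb R.$$
Hence $p'(y;w)/p(y)=q'(y;w)/q(y)$ whenever $p(y)\ne0$.

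Now let $y_t:=(1-t)y_0+ty_1$ describe a segment of $K$ on which $p$ has no zero. On $(0,1)$, the function $t\mapsto\log|p(y_t)|$ is locally Lipschitz, with right derivative
$$\frac1{1-t}\Big(\frac{p'(y_t;y_1)}{p(y_t)}-1\Big).$$
The function $t\mapsto\log|q(y_t)|$ is also locally Lipschitz and has the same right derivative. So $q/p$ is constant on the segment, endpoints included by continuity. This proves (1).

For (2), let $d\in X^\infty$ be nonzero, and let $x=0$ or $x\notin\mathbb Rd$. The set
$$Y:=\{y:\langle d,y\rangle\le-1,\ \langle x,y\rangle\le0\}$$
is nonempty, and $\operatorname{bar}^+Y=\mathbb R_+d+\mathbb R_+x$. By ($*1$), $(X,Y)$ is minmax iff $\mathbb R_{++}X+\mathbb Rd$ contains $0$ or $x$, and likewise for $X'$.

Taking $x=0$, we see that both sets in (2) contain $0$ or neither does. If neither does, both miss $\mathbb Rd$, and the remaining choices of $x$ show that they are equal.

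*"If part". First case: $\operatorname{dist}(Y,K)>0$.* Separating some $B_\varepsilon(Y)$ from $K$ gives $d\in X^\infty$ with $\delta_Y^+(d)<0$. Since $0\in\operatorname{bar}^+Y$, the conclusion follows from (2) and ($*1$).

*Second case: $\operatorname{dist}(Y,K)=0$.* Put
$$a:=\sup_Yp,\qquad b:=\inf_{\varepsilon>0}\sup_{B_\varepsilon(Y)}p,$$
and define $a',b'$ in the same way from $q$. By (G4), we must show that $a=b$ iff $a'=b'$.

By (1), $q=\lambda p$ on the convex set $\{p>0\}$ for a constant $\lambda>0$; take $\lambda=1$ if that set is empty. For a convex set $Z$, property (1) then gives two alternatives:

- if $p<0$ throughout $Z$, then $q$ is a constant positive multiple of $p$ on $Z$;
- otherwise, $\sup_Zq=\lambda\sup_Zp\ge0$.

If the first alternative holds for some $B_\varepsilon(Y)$, then $(a',b')$ is a positive multiple of $(a,b)$, and we are done. If not, then $b'=\lambda b\ge0$, and we apply the alternatives to $Y$. The second gives $a'=\lambda a$, and we are done again. Under the first, $a\le0$ and $a'$ is a positive multiple of $a$, so both $a=b$ and $a'=b'$ amount to $a=b=0$. □

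**Corollary 4.2 (Determination up to dilation).** *Let $X$ be closed and not well-positioned, with $0\in\operatorname{int}X$. Suppose $X$ is not the region between two parallel hyperplanes. Then the closed convex sets with the same untranslated partners as $X$ are exactly the sets $\lambda X$, $\lambda>0$.*

**Proof.** Here $\delta_X^-<0$ on $K\setminus\{0\}$, and $K$ is not a line. So any two points of $K\setminus\{0\}$ are joined within $K\setminus\{0\}$ by at most two segments. If $X'$ has the same untranslated partners as $X$, then (1) gives $\delta_{X'}^-=\lambda\delta_X^-$ for a single $\lambda>0$. Hence $X'=\lambda X$. □

The exception is needed: by Theorem 4.1, the strips $\mathbb R\times[-1,1]$ and $\mathbb R\times[-1,2]$ have the same untranslated partners.
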